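# Sharp Connectivity Thresholds for Sparsified Decentralized Optimization on Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ agents that minimize a sum of convex functions over a time-varying directed network, each transmitting a random fraction $q$ of its $d$ coordinates per round. The guarantee of Chen, Hashemi and Vikalo for this setting requires every coordinate to see a strongly connected graph in every window of $\mathcal B$ rounds, and their method takes one gradient step per window. We determine how long a window must be.

Let $q$ be bounded away from $1$ and let $d$ be polynomial in $n$. Over networks that are strongly connected in every round, the worst-case length at which a window has this property with high probability is $(1+o(1))\,c(q)\,n/\ln n$. The constant is explicit, and $c(q)\sim(\ln2)^2/q$ as $q\to0$. For networks that are jointly connected over blocks of unknown length, the same threshold holds in units of blocks, and no rule that selects coordinates independently of the network and the data lowers it.

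For fixed $q$, we also determine the delay caused by resampling the coordinates in every round. If the uncompressed network spreads information within each block of $\Delta\gg\ln n$ rounds, the sparsified one needs $(1+o(1))\frac{1-q}{q}n\Delta$ rounds in the worst case. With entrywise bounded subgradients, this gives an $\Omega(\sqrt{n\Delta/T})$ error bound for all zero-respecting methods, for horizons $T$ between the orders $n\Delta$ and $dn\Delta$.

## 1 Introduction

Many tasks in learning, estimation and control require a group of agents to fit a common model without pooling their data. They take the form

$$\min_{\mathbf x\in\mathbb R^d}\Big[f(\mathbf x):=\frac1n\sum_{i=1}^n f_i(\mathbf x)\Big],\tag{1}$$

where the convex function $f_i$ is known only to agent $i\in[n]$. In round $t$, messages travel along the edges of a directed graph $\mathcal G(t)$.

Methods for directed networks include subgradient-push [3] and D-DGD [4], which builds on the surplus consensus of Cai and Ishii [5]. Compressed communication was analyzed for fixed undirected networks in [6] and for fixed directed networks in [7]. Chen, Hashemi and Vikalo [1] treat time-varying directed networks by viewing a dropped coordinate as a failed link, so that each coordinate has its own sequence of graphs. They state an $\mathcal O(\ln T/\sqrt T)$ rate under a spectral gap assumption on every coordinate and every window of $\mathcal B$ rounds. Their later work [2] makes the same assumption. It concerns the network *after* sparsification, and it leaves open how $\mathcal B$ depends on the physical network.

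This is a question of network reliability. Edge connectivity of order $(\ln n)/q$ keeps an undirected graph connected when its edges are sampled with probability $q$ [8, 9, 10]. Extensions to digraphs lose a factor that measures the imbalance of the cuts [11, 12]. For general digraphs, a union bound over all cuts gives $\mathcal O(n/q)$, while bounds that treat edge-disjoint paths separately [13] deteriorate exponentially with the path lengths. Lower bounds for distributed optimization are known both without compression [15, 16] and with random sparsification [17, 18], but those results concern a fixed topology.

In this paper we find the worst-case window, including its leading constant, for $q$ bounded away from $1$ (Theorem 1). It has order $n/(q\ln n)$, although for fixed $q$ a logarithmic window suffices on undirected networks. No network- and data-independent sparsifier does better uniformly over the unknown connectivity period (Theorem 2). We then consider fixed $q$ and coordinates resampled in every round. Once the dynamic diameter exceeds $\log_{1/q}n$ by a constant factor, the worst-case slowdown of information is linear in $n$, and we again find the constant (Theorem 3). This yields a lower bound for every zero-respecting method (Theorem 4).

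Our upper bounds combine the differential inequality of Duminil-Copin and Tassion [14] with two logarithmic potential estimates. These estimates limit how much a single node can attenuate the probability of being reached, and they produce the sharp constants.

## 2 Problem Setting

A network is a deterministic sequence of digraphs $\mathcal G(0),\mathcal G(1),\dots$ on $[n]$. A *block* or *window* of length $\tau$ is a set of rounds $\{j\tau,\dots,(j+1)\tau-1\}$. A path is *time-respecting* if its edges occur in strictly increasing rounds. We use two notions of connectivity.

- A network is **$\tau$-jointly connected** if the union of its graphs over each block of length $\tau$ is strongly connected.
- It is **$\Delta$-temporally connected** if each block of length $\Delta$ contains a time-respecting path from every node to every other node. Up to a factor of two, $\Delta$ bounds the dynamic diameter (see [19]).

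In round $t$, node $j$ broadcasts only the entries indexed by a *mask* $Q_j^t\subset[d]$ with $|Q_j^t|\le k$. We write $q=k/d\in(0,1)$. The graph $\mathcal G_m(t)$ of coordinate $m$ retains the edges $(j,i)$ of $\mathcal G(t)$ with $m\in Q_j^t$.

A *sparsifier* is a joint law of all the masks. We consider three nested classes.

- An **oblivious** sparsifier does not depend on the network, the data or the method's own randomness. It may use a global clock, shared randomness and arbitrary correlations.
- A **memoryless** sparsifier is oblivious, is independent across rounds, and satisfies $\mathbb P(m\in Q_j^t)=q$. The nodes may share a mask.
- The **random-$k$** sparsifier of [1] draws all masks independently and uniformly among the $k$-subsets.

## 3 Limits of Compressed Time-Varying Decentralized Optimization

We first recall the recursion analyzed in [1], using the description by one graph per coordinate from its Appendix A. Let $A_m^t$ be row-stochastic and $B_m^t$ column-stochastic. In both matrices, entry $(i,j)$ is positive exactly when $i=j$ or $(j,i)$ is an edge of $\mathcal G_m(t)$. Put

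$$\bar M_m^t=\begin{bmatrix}A_m^t&0\\ I-A_m^t&B_m^t\end{bmatrix},\qquad F=\begin{bmatrix}0&I\\0&-I\end{bmatrix}.$$

Let $\mathbf z_m\in\mathbb R^{2n}$ collect the $m$th entries of the agents' states and surpluses. Over the window starting at round $t$,

$$\mathbf z_m\leftarrow M_m\mathbf z_m-\alpha\,\mathbf g_m,\qquad M_m=\bar M_m^{t+\mathcal B-1}\cdots\bar M_m^{t}+\epsilon F,\tag{2}$$

where $\mathbf g_m$ comes from one subgradient evaluation per agent. Assumption 1(i) of [1] asks that each $M_m$ have a spectral gap for small $\epsilon>0$: the eigenvalue $1$ is simple and all others have modulus below $1$.

**Definition 1.** A window is *good* if, for every $m\in[d]$, the union of the graphs $\mathcal G_m(t)$ over the window is strongly connected.

Appendix A shows that the spectral gap assumption holds in a window exactly when that window is good.

**Remark.** Under random-$k$ sparsification, a given node omits a given coordinate throughout a window with probability $(1-q)^{\mathcal B}$, independently across windows. Almost surely, therefore, some window is not good. The meaningful question is how large $\mathcal B$ must be for a window, or a long finite run of windows, to be good with high probability.

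### 3.1 Connectivity Analysis

Define

$$c(q)=\max_{r\in\{1,2,\dots\}}\ r\ln\frac1{1-(1-q)^r}.\tag{3}$$

We have $c(q)=\ln(1/q)$ for $q\ge1/2$, and $c(q)\sim(\ln2)^2/q$ as $q\to0$.

**Theorem 1.** *Fix $q_0,\delta\in(0,1)$ and let $n\ge n_0(q_0,\delta)$. For random-$k$ sparsification with $q\le q_0$ and every $\tau\ge1$, the following hold.*

*(a) If $W\ge(1+\delta)c(q)n/\ln n$, then on every $\tau$-jointly connected network, each window of length $W\tau$ is good with probability at least $1-d\exp(-n^{\delta/5})$.*

*(b) There is a periodic $\tau$-jointly connected network on which, for every $W\le(1-\delta)c(q)n/\ln n$, each window of length $W\tau$ is good with probability at most $n^{-\delta}$.*

For $\tau=1$, every graph in part (b) is strongly connected. The long window needs both directedness and time variation. On a fixed strongly connected digraph, a window fails with probability at most $dn(1-q)^{\mathcal B}$. On undirected $\tau$-jointly connected networks, it fails with probability at most $dn(1-q^2/2)^W$ (Appendix A).

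If $\tau$ is known, the agents can hold one common mask for a whole block and cycle through the coordinates. Then $W=\lceil1/q\rceil$ suffices. The next theorem shows that knowing $\tau$ is essential.

**Theorem 2.** *Let $q,\delta,n$ be as in Theorem 1, and let $W\le(1-\delta)c(q)n/\ln n$. For every oblivious sparsifier there exist $\tau$, a periodic $\tau$-jointly connected network, and a window of length $W\tau$ that is good with probability at most $2n^{-\delta}$.*

Here $\tau$ and the window depend on the sparsifier, and $\tau$ may be very large. Thus, for $d$ polynomial in $n$, random-$k$ is optimal to leading order among oblivious sparsifiers that must work for every $\tau$ and every window.

### 3.2 Convergence Analysis

Theorems 1 and 2 concern the hypothesis of [1]. They do not say that (2) diverges with shorter windows. To obtain a limit that applies to other methods as well, we measure how fast information can travel. Consecutive blocks *flood* coordinate $m$ if they contain a time-respecting path of $\mathcal G_m$ from every node to every other node. For $\theta<\ln(1/q)$, put

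$$\Lambda_q(\theta)=\ln\frac{1-q}{1-qe^\theta},\qquad \psi_q(\theta)=\frac{\theta}{\Lambda_q(\theta)},\qquad\psi_q(0)=\frac{1-q}{q}.\tag{4}$$

**Assumption 1.** The fraction $q\in(0,1)$ is fixed, the sparsifier is memoryless, and $\Delta=\Delta(n)$ satisfies $(\ln n)/\Delta\to\theta\in[0,\ln(1/q))$. We abbreviate $\psi=\psi_q(\theta)$.

**Theorem 3.** *Suppose Assumption 1 holds and fix $\delta\in(0,1)$. There is $\eta>0$ such that the following hold for all large $n$.*

*(a) On every $\Delta$-temporally connected network, any $W\ge(1+\delta)\psi n$ consecutive blocks of length $\Delta$ flood all coordinates with probability at least $1-d\exp(-n^\eta)$.*

*(b) On some $\Delta$-temporally connected network, any $W\le(1-\delta)\psi n$ consecutive blocks flood a given coordinate with probability at most $n^{-\eta}$.*

The restriction on $\Delta$ marks a real transition. If $\Delta\le(1-\delta)\log_{1/q}n$, a path within one block survives with probability at least $n^{\delta-1}$. Then $\lceil3n^{1-\delta}\ln n\rceil=o(n)$ blocks flood a given coordinate with probability at least $1-1/n$.

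A method is *zero-respecting* if it starts from zero and a node makes the $m$th entry of any vector nonzero only after it has received a nonzero $m$th entry or computed a subgradient with one. The oracle returns the subgradient of minimum norm. Local computation and the number of masked vectors per message are unrestricted. This class contains (2) started at zero, and it allows error feedback, gradient tracking and momentum. It excludes coding across coordinates.

**Theorem 4.** *Suppose Assumption 1 holds and $n$ is large. There is a $\Delta$-temporally connected network with the following property. For all $D,R>0$ and $2\le K\le d$ there are convex functions $f_i$ such that:*

*(i) every subgradient of $f_i$ has entries of magnitude at most $D$ and norm at most $D\sqrt{K+1}$;*

*(ii) $f$ has a unique minimizer, and its norm is $R$;*

*(iii) for every zero-respecting method, with probability at least $1/2$, every linear combination $\mathbf x$ of the vectors formed in the first $(K-1)\psi n\Delta/6$ rounds satisfies*

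$$f(\mathbf x)-f^*\ge\frac{DR}{5\sqrt K}.$$

For $\psi n\Delta\le T\le d\psi n\Delta/8$, take $K=1+\lceil6T/(\psi n\Delta)\rceil$. After $T$ rounds, with probability at least $1/2$,

$$f(\mathbf x)-f^*\ge\frac{DR}{15}\sqrt{\frac{\psi n\Delta}{T}}.\tag{5}$$

So under the entrywise gradient bound used in [1], the $T^{-1/2}$ dependence cannot be improved in this range, and its constant must grow at least as $\sqrt{n\Delta}$.

The factor $n$ comes from resampling rather than from bandwidth. For $G$-Lipschitz functions, $\varepsilon\le GR/20$ and $d\ge GR/\varepsilon$, Theorem 4 shows that accuracy $\varepsilon$ needs $\Omega(\psi n\Delta\,GR/\varepsilon)$ rounds. On the same network, masks held for a block give an exact average every $\lceil1/q\rceil\Delta$ rounds (Appendix F). The primal-dual method of [16] minimizes an average of convex $G$-Lipschitz functions over a ball of radius $R$ to accuracy $\varepsilon$ with $\mathcal O(GR/\varepsilon)$ exact averages. With held masks, it therefore needs only $\mathcal O(\Delta\,GR/(q\varepsilon))$ rounds.

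## 4 Numerical Examples

The values below are evaluations of our formulas. The last two rows use sparsification levels from the experiments of [1].

| $q$ | maximizing $r$ | $c(q)$ | $\psi$ for $\Delta\sim2\log_{1/q}n$ | $\psi$ for $\Delta\gg\ln n$ |
|---|---|---|---|---|
| 0.5 | 1 | 0.693 | 0.648 | 1 |
| 0.25 | 2 | 1.65 | 1.71 | 3 |
| 0.09 | 7 | 5.09 | 4.59 | 10.1 |
| 0.07 | 10 | 6.62 | 5.66 | 13.3 |

**A finite instance.** Take the network of Appendix D with $\tau=1$ and $500$ chains of $20$ interior nodes, so that $n=10{,}002$. At $q=1/2$, a window of $500$ rounds is good with probability below $5\cdot10^{-4}$. On any always-connected undirected network of the same size, that window fails with probability below $d\cdot10^{-24}$. At $q=0.09$, a window of $3500$ rounds is good with probability below $3\cdot10^{-4}$, whereas a common cyclic mask needs $12$ rounds.

## 5 Conclusion

We determined the worst-case connectivity window and flooding time of randomly sparsified time-varying directed networks, with their leading constants, and derived a lower bound for zero-respecting optimization. Holding a common mask over a known connectivity period removes the dependence on $n$. It remains open whether rules that react to a node's observed neighbors can do so without knowing that period.

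# Appendices

## A Elaborating on the spectral gap assumption

The positive half of the next lemma is the perturbation argument of [5], also used in [1].

**Lemma 1.** *If the union of the graphs $\mathcal G_m(t)$ over a window is strongly connected, then $M_m$ has a spectral gap for all small $\epsilon>0$. Otherwise it has no spectral gap for any $\epsilon$.*

*Proof.* For every $\epsilon$, the matrix $M_m$ fixes $(\mathbf 1;\mathbf 0)$ and its columns sum to one.

Suppose the union is not strongly connected. Then some nonempty proper node set $U$ has no entering edge. List the states and surpluses of $U$ first. All the $\bar M_m^t$ and $F$, and hence $M_m$, become block lower triangular. The first diagonal block of $M_m$ fixes $(\mathbf 1_U;\mathbf 0)$, and the second has column sums one. So the eigenvalue $1$ has multiplicity at least two.

Now suppose the union is strongly connected. The products of the $A_m^t$ and of the $B_m^t$ are primitive. Let $\pi$ and $v$ be their left and right Perron probability vectors, respectively. The hyperplane of vectors with zero sum is invariant under $M_m$ and complementary to $(\mathbf 1;\mathbf 0)$. At $\epsilon=0$, the restriction to it has a simple eigenvalue $1$, with right eigenvector $(\mathbf 1;-nv)$ and left eigenvector $(\pi;\mathbf 0)$. Its other eigenvalues lie strictly inside the unit disk. The derivative of the simple eigenvalue in $\epsilon$ is $(\pi;\mathbf 0)^\top F(\mathbf 1;-nv)=-n\pi^\top v<0$. ∎

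We also verify the two comparison bounds of Section 3.1. On a fixed strongly connected digraph, a window is good as soon as every node selects every coordinate at least once. A union bound gives the first claim.

On an undirected network, fix $m$ and keep an edge when both endpoints select $m$ in its round. Suppose there are $C\ge2$ components before a block. Each has an edge leaving it during the block, and that edge is kept with probability $q^2$. The number of components falls by at least half the number of those with a kept edge. The new count therefore satisfies $\mathbb E[C'-1]\le(1-q^2/2)(C-1)$. Iterating and summing over $m$ gives the second claim.

## B Lemma 2 and its proof

Consider a finite directed multigraph with vertices $s\ne s'$. Some edges are permanently open, and each other edge is open independently with probability $p$. Call a vertex set $S$ *admissible* if $s\in S$, $s'\notin S$, and no permanent edge leaves $S$. Put

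$$\varphi_p(S)=\sum_{\text{edges }(u,v):\ u\in S,\ v\notin S}\mathbb P_p(s\text{ reaches }u\text{ by an open path inside }S).$$

The following is a directed form of Lemma 2.1 of [14], with the same proof.

**Lemma 2.** *Let $0\le q'<q<1$. If $\varphi_p(S)\ge\phi$ for all admissible $S$ and all $p\in[q',q]$, then*

$$\mathbb P_q(s\not\to s')\le\Big(\frac{1-q}{1-q'}\Big)^{\phi}.$$

*Proof.* Let $h(p)=\mathbb P_p(s\not\to s')$, and let $\mathcal S$ be the set of vertices with no open path to $s'$. Then $s\not\to s'$ exactly when $\mathcal S$ is admissible.

The event $\{\mathcal S=S\}$ says that all edges leaving $S$ are closed and that every vertex outside $S$ reaches $s'$ outside $S$. It is therefore independent of the edges inside $S$. On this event, an edge $(u,v)$ leaving an admissible $S$ is closed, and it is pivotal whenever $s$ reaches $u$ inside $S$. Russo's formula gives

$$-(1-p)h'(p)=\sum_e\mathbb P_p(e\text{ is closed and pivotal})\ge\sum_{S\text{ admissible}}\varphi_p(S)\,\mathbb P_p(\mathcal S=S)\ge\phi\,h(p).$$

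Hence $h(p)(1-p)^{-\phi}$ is nonincreasing on $[q',q]$. ∎

## C Lemma 3 and its proof

This estimate is the source of the constant $c(q)$. It does not depend on the lengths of the paths.

**Lemma 3.** *Suppose the multigraph has at most $n$ vertices, no permanent edges, and $W$ edge-disjoint paths from $s$ to $s'$. Then for $p\in(0,1)$ and every admissible $S$,*

$$\varphi_p(S)\ge W\exp(-c(p)\,n/W).$$

*Proof.* Take the paths simple, and truncate each just after its first edge leaving $S$. Call these $W$ final edges *exit edges*. In the union of the truncated paths, $s$ has no incoming edge, and every other vertex of $S$ has equal in-degree and out-degree. Delete directed cycles until none remains. This preserves both properties and all exit edges. Call the resulting acyclic multigraph $H$.

Let $V$ be the set of vertices $v\in S\setminus\{s\}$ with in-degree $r_v\ge1$ in $H$. Let $a_v$ be the probability of an open path from $s$ to $v$ in $H$. Then $a_s=1$. Also $a_v>0$ for $v\in V$, since a backward walk from $v$ must end at $s$.

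Fix $v\in V$ and write $r=r_v$. Let $X$ count the edges into $v$ whose tails are reached from $s$. By acyclicity, $X$ is independent of the states of those edges. Concavity of $x\mapsto1-(1-p)^x$ on $[0,r]$ gives

$$a_v=\mathbb E\big[1-(1-p)^X\big]\ge\big(1-(1-p)^r\big)\frac{\mathbb EX}{r}=\big(1-(1-p)^r\big)\frac1r\sum_{(u,v)\in H}a_u.$$

By the arithmetic-geometric mean inequality and (3),

$$r_v\ln a_v\ge-c(p)+\sum_{(u,v)\in H}\ln a_u.\tag{6}$$

Sum (6) over $v\in V$. Since $r_v$ is also the out-degree and $\ln a_s=0$, the left side becomes the sum of $\ln a_{\mathrm{tail}(e)}$ over all edges $e$ of $H$. The sums on the right cover exactly the non-exit edges. Therefore

$$\sum_{e\text{ exit}}\ln a_{\mathrm{tail}(e)}\ge-c(p)\,n.$$

A second use of the arithmetic-geometric mean inequality gives $\varphi_p(S)\ge\sum_{e\text{ exit}}a_{\mathrm{tail}(e)}\ge We^{-c(p)n/W}$. ∎

## D Proof of Theorem 1

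**The constant.** Write $\beta(p)=-\ln(1-p)$ and $g(x)=-x\ln(1-e^{-x})$. Then

$$c(p)=\frac{\gamma(\beta(p))}{\beta(p)},\qquad\gamma(\beta)=\max_{r\ge1}g(r\beta).$$

The function $g$ is positive and continuous, and it tends to zero at $0$ and at $\infty$. With $u=e^{-x}$ it equals $\ln u\,\ln(1-u)$, which is symmetric about $u=1/2$. Its derivative in $u$ has the sign of $(1-u)\ln(1-u)-u\ln u$. This expression is strictly concave on $[0,1/2]$ and vanishes at both ends. Hence $g$ is unimodal, with maximum $(\ln2)^2$ at $x=\ln2$.

It follows that $\gamma(\beta)\to(\ln2)^2$ as $\beta\to0$, and that $r=1$ is optimal for $p\ge1/2$. Moreover, $\gamma$ is continuous, since locally only finitely many $r$ compete. So $\gamma$ extends to a positive continuous function on $[0,\beta(q_0)]$.

**Part (a).** By uniform continuity, there is $\kappa=\kappa(q_0,\delta)\in(0,1)$ such that

$$c(p)\le(1+\delta/2)c(q)\quad\text{whenever}\quad(1-\kappa)\beta(q)\le\beta(p)\le\beta(q).$$

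Fix a coordinate $m$ and nodes $s\neq s'$. In each of the $W$ blocks of the window, choose a simple path from $s$ to $s'$ in the union graph. For each of its edges, choose a round of the block in which that edge is present. The pairs (tail, round) are all distinct, so the chosen edges are retained independently with probability $q$. They form a multigraph with $W$ edge-disjoint paths.

For $p$ in the range above, Lemma 3 gives

$$\varphi_p(S)\ge Wn^{-(1+\delta/2)/(1+\delta)}\ge Wn^{\delta/4-1}.$$

By Lemma 2, the probability that $s$ does not reach $s'$ is at most

$$\exp\big(-\kappa\,\beta(q)\,Wn^{\delta/4-1}\big)\le\exp\big(-\kappa\,\gamma(\beta(q))\,n^{\delta/4}/\ln n\big).$$

A union bound over the at most $dn^2$ triples $(m,s,s')$ proves (a) for large $n$.

**Part (b).** Let $r$ attain the maximum in (3), and put

$$a=1-(1-q)^r,\qquad w=\Big\lceil\frac{(1-\delta)\,n\ln(1/a)}{\ln n}\Big\rceil,\qquad L=\Big\lfloor\frac{n-2}{w}\Big\rfloor.$$

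Then $W\le wr$. Since $g(r\beta(q))$ is bounded below, $r\beta(q)$ stays in a compact subset of $(0,\infty)$. So $a$ stays in a compact subset of $(0,1)$. Thus $L\ln(1/a)=(1+o(1))\ln n/(1-\delta)$ uniformly in $q\le q_0$. As $1/(1-\delta)>1+\delta$, for large $n$ we have

$$wa^L\le n^{-\delta}.\tag{7}$$

Choose two nodes $s,s'$ and $w$ internally disjoint *chains* from $s$ to $s'$, each a directed path with $L$ interior nodes. Block $b$ contains:

- the edges of chain number $\lfloor b/r\rfloor\bmod w$;
- the *return edges* $(s',v)$ and $(v,s)$ for all $v\notin\{s,s'\}$.

These edges form a strongly connected graph. Place them all in the first round of the block.

A simple path from $s$ to $s'$ uses no return edge, so it is an entire chain. In $W\le wr$ consecutive blocks, each chain appears at most $r$ times. For a chain to survive in coordinate $m$, each of its $L$ interior nodes must select $m$ on at least one of these occasions. This has probability at most $a^L$. A union bound and (7) complete the proof. ∎

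## E Proof of Theorem 2

We first find a time scale at which the masks have nearly constant frequencies. This energy-increment step is of the same kind as the local repetition lemma of [20]. We then randomize the network of Appendix D at that scale.

**Choosing the scale.** For a set of rounds $I$, let $\rho_I(u,m)$ be the fraction of $t\in I$ with $m\in Q_u^t$. Regard $\rho_I$ as a random vector in $[0,1]^{nd}$. Fix a large integer $h$. For $0\le\ell\le h$, let $E_\ell\in[0,nd]$ be the average of $\mathbb E\|\rho_I\|^2$ over the blocks $I\subset[0,W^h)$ of length $W^\ell$.

A block $J$ of length $W^{\ell+1}$ consists of $W$ such blocks, and $\rho_J$ is the mean of their vectors. Hence $E_\ell-E_{\ell+1}$ is the average over $J$ of

$$\frac1W\sum_{I\subset J}\mathbb E\|\rho_I-\rho_J\|^2.$$

These $h$ differences sum to at most $nd$. So there are $\ell$ and $J$ for which

$$\xi:=\max_{I\subset J}\|\rho_I-\rho_J\|_\infty\quad\text{satisfies}\quad\mathbb E\xi^2\le Wnd/h.$$

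Let $r,a,w,L$ be as in Appendix D, and take $h$ so large that $nr\,\mathbb E\xi\le n^{-\delta}$. Set $\tau=W^\ell$. Then $J$ is a window of length $W\tau$.

**Choosing the network.** In the $W$ blocks of $J$, use the edge sets of Appendix D with two changes, both independent of the masks. Relabel the nodes by a uniformly random permutation. Place each edge of each block in an independent, uniformly random round of that block. Extend the result periodically. Every outcome is $\tau$-jointly connected.

Condition on the masks. Since $\sum_m\rho_J(u,m)\le k$ for each $u$, some coordinate $m$ has $\frac1n\sum_u\rho_J(u,m)\le q$. Put $a_u=1-(1-\rho_J(u,m))^r$. By concavity, $\frac1n\sum_ua_u\le a$.

Condition also on the permutation. An edge with tail $u$ in block $I$ is now retained in coordinate $m$ with probability $\rho_I(u,m)$, independently of the others. So the chain edge leaving an interior node $u$ is retained at least once with probability at most $\min\{1,a_u+r\xi\}$. A chain with interior node set $C$ therefore survives with probability at most $\prod_{u\in C}a_u+Lr\xi$.

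Under the random permutation, $C$ is a uniform $L$-subset of $[n]$. Maclaurin's inequality bounds the mean of the product by $(\frac1n\sum_ua_u)^L\le a^L$. Summing over chains and averaging over the masks,

$$\mathbb P(J\text{ is good})\le wa^L+wLr\,\mathbb E\xi\le2n^{-\delta}.$$

Some outcome of the random network satisfies the same bound. ∎

## F Lemma 4 and its proof

We now construct the network used in Theorems 3(b) and 4. Fix $\lambda\in(0,\ln(1/q))$ and positive integers $N\le n-2$ and $L\le\min\{N,\Delta-3\}$. Put

$$\sigma=\frac{\Lambda_q(\lambda)}{\lambda}=\frac1{\psi_q(\lambda)},\qquad o_b=\lfloor\sigma b\rfloor.$$

There are two hubs $s,s'$, a set of $N$ *relays* labeled by the integers modulo $N$, and $n-N-2$ *workers*. Block $b$ proceeds as follows.

1. In its first round, every other node has an edge to $s$.
2. The next $L+1$ rounds contain, one per round and in order, the edges of the chain $s\to o_b+1\to\dots\to o_b+L\to s'$.
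3. In the next round, $s'$ has an edge to every other node. Any remaining rounds are empty.

This network is $\Delta$-temporally connected. If all nodes hold one mask for a block, then $s$ can average the selected coordinates and deliver the result to everyone within that block. Under resampling, the chain slides forward faster than a coordinate typically advances along it.

**Lemma 4.** *Let the sparsifier be memoryless, and suppose $\sigma W+L+1\le N$. The probability that $W$ given consecutive blocks contain a time-respecting path of $\mathcal G_m$ from $s$ or a worker to $s'$ is at most $We^{\Lambda_q(\lambda)-\lambda L}$.*

*Proof.* Cut such a path at its first visit to $s'$, and keep the part after its last earlier visit to $s$. This part uses only chain edges, so we may ignore all other edges. Let $b_0$ be the first block. The chains of the $W$ blocks involve at most $N$ consecutive labels, so we may treat labels as integers.

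Let $\ell_b$ be the largest label reached from $s$ by the end of block $b$. Set $\ell_b=o_{b_0}$ if none has been reached, including for $b=b_0-1$. In block $b$, give $s$ the position $o_b$ and $s'$ the position $o_b+L+1$, and put $u_b=\max\{\ell_{b-1},o_b\}$.

Let $X_b$ count the consecutive retained chain edges starting at position $u_b$, continuing beyond $s'$ with auxiliary independent coins of bias $q$. The chain edges occur in distinct rounds. Hence the $X_b$ are independent, with

$$\mathbb P(X_b=x)=(1-q)q^x,\qquad\mathbb Ee^{\lambda X_b}=e^{\Lambda_q(\lambda)}.$$

No position beyond $u_b+X_b$ has been reached by the end of block $b$. By induction,

$$u_b+X_b\le\max_{b_0\le j\le b}\,(o_j+X_j+\dots+X_b).$$

Reaching $s'$ in block $b$ thus requires, for some $0\le i\le b-b_0$,

$$X_{b-i}+\dots+X_b\ge o_b-o_{b-i}+L+1\ge\sigma i+L.$$

As in Kingman's queueing bound [21], the sequence

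$$Z_i=\exp\big(\lambda(X_{b-i}+\dots+X_b)-(i+1)\Lambda_q(\lambda)\big)$$

is a nonnegative martingale in $i$ with mean one. The preceding event forces $\max_iZ_i\ge e^{\lambda L-\Lambda_q(\lambda)}$. Doob's inequality and a union bound over $b$ finish the proof. ∎

Under Assumption 1 we always take $L=\min\{\Delta-3,\lceil\ln^2n\rceil\}$, so that $(\ln n)/L\to\theta$. For fixed $\lambda>\theta$ and $W=\mathcal O(n)$, the bound in Lemma 4 is then at most $n^{-\eta}$ for some $\eta>0$ and all large $n$.

## G Proof of Theorem 3

**Part (a).** Fix $m$ and nodes $s\ne s'$. In each of the $W$ blocks, choose a simple time-respecting path from $s$ to $s'$. It has at most $\Delta$ edges. List all chosen edges chronologically as $e_1,\dots,e_E$. They occur in distinct rounds, so they are retained independently.

Form a graph on the vertices $(v,j)$, where $v\in[n]$ and $0\le j\le E$. It has permanent edges $(v,j-1)\to(v,j)$, and one random edge $(u,j-1)\to(v,j)$ for each $e_j=(u,v)$. We apply Lemma 2 with source $(s,0)$ and target $(s',E)$. An admissible set $S$ contains every $(s,j)$ and no $(s',j)$. Fix such an $S$ and define

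$$y(v,j)=\frac1n+\Big(1-\frac1n\Big)\,\mathbb P_p\big((s,0)\text{ reaches }(v,j)\text{ inside }S\big).$$

Then $y(s,j)=1$, and $y(v,j)\in[1/n,1]$ is nondecreasing in $j$. Consequently, all the increments $\ln y(v,j)-\ln y(v,j-1)$ are nonnegative, and their total is at most $n\ln n$.

The path of block $b$ lifts to a path $(v_0,j),(v_1,j+1),\dots$ with $v_0=s$. Let $(v_h,j+h)$ be its last vertex before it first leaves $S$. For $1\le i\le h$, conditioning on the edge $e_{j+i}$ gives

$$y(v_i,j+i)\ge(1-p)\,y(v_i,j+i-1)+p\,y(v_{i-1},j+i-1).$$

Put $\theta_{b,i}=\ln y(v_{i-1},j+i-1)-\ln y(v_i,j+i)$. Dividing by $y(v_i,j+i)$ shows that $pe^{\theta_{b,i}}<1$ and

$$\ln y(v_i,j+i)-\ln y(v_i,j+i-1)\ge\Lambda_p(\theta_{b,i}).\tag{8}$$

The $\theta_{b,i}$ telescope to $\zeta_b:=-\ln y(v_h,j+h)$. Let $\bar\zeta$ be the mean of the $\zeta_b$. The function $\Lambda_p$ is convex and increasing, with $\Lambda_p(0)=0$. Pad each block's list with zeros to length $\Delta$, sum (8), and apply Jensen's inequality:

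$$W\Delta\,\Lambda_p(\bar\zeta/\Delta)\le n\ln n.\tag{9}$$

If $\bar\zeta\ge(1-\kappa)\ln n$ for some $\kappa\in(0,q)$, then (9) implies

$$W\le\frac{n}{1-\kappa}\,\psi_p\Big(\frac{(1-\kappa)\ln n}{\Delta}\Big).$$

The function $(p,x)\mapsto\psi_p(x)$ is continuous at $(q,\theta)$. For a small fixed $\kappa$, all $p\in[q-\kappa,q]$ and large $n$, this contradicts $W\ge(1+\delta)\psi n$. Hence $\bar\zeta<(1-\kappa)\ln n$.

The $W$ exit edges now give

$$\varphi_p(S)\ge\sum_b\Big(e^{-\zeta_b}-\frac1n\Big)\ge W\Big(e^{-\bar\zeta}-\frac1n\Big)\ge\psi\,(n^\kappa-1).$$

Apply Lemma 2 with $q'=q-\kappa$ and take a union bound over $(m,s,s')$. The failure probability is at most $d\exp(-n^{\kappa/2})$ for large $n$.

**Part (b).** Use the network of Appendix F with $N=n-2$. Choose $\lambda>\theta$ with $\psi_q(\lambda)\ge(1-\delta/2)\psi$. Then $\sigma W\le\frac{1-\delta}{1-\delta/2}\,n$, so Lemma 4 applies for large $n$ and gives the claim. ∎

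## H Proof of Theorem 4

**The network.** Use Appendix F with $2\lfloor n/4\rfloor$ workers, so that $N\ge n/2-2$. Choose $\lambda>\theta$ with $\psi_q(\lambda)\ge3\psi/4$, and put $W=\lceil\psi n/3\rceil$. Then $\sigma W\le4n/9+\mathcal O(1)$. For large $n$, Lemma 4 applies and its bound is at most $1/4$.

**The functions.** We split a chain function between two groups, following [15, 16]. Treat $x_0=R/\sqrt K$ as a constant. Half of the workers hold

$$D\sum_{1\le j\le K,\ j\text{ odd}}|x_j-x_{j-1}|+D\,\|(x_{K+1},\dots,x_d)\|,$$

and the other half hold

$$D\sum_{1\le j\le K,\ j\text{ even}}|x_j-x_{j-1}|.$$

All remaining nodes hold the zero function.

Within each local function, the terms involve disjoint sets of coordinates. This gives (i). The unique minimizer has $x_1=\dots=x_K=x_0$ and all other entries zero. This gives (ii), with $f^*=0$. By the triangle inequality, for $n\ge12$,

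$$x_K=0\quad\Longrightarrow\quad f(\mathbf x)\ge\frac{\lfloor n/4\rfloor}{n}\,Dx_0\ge\frac{DR}{5\sqrt K}.\tag{10}$$

**Progress along the coordinates.** Say that a node *holds* coordinate $j$ once the zero-respecting rule allows it to make that entry nonzero. Let $b_j$ be the first block in which $s'$ holds a coordinate with index at least $j$, and put $b_0=-1$.

Every term other than $|x_1-x_0|$ has minimum-norm subgradient zero when its coordinates vanish. So a worker that has received only coordinates below $j$ can hold only coordinates up to $j$, however much it computes. Workers receive messages only from $s'$, and they send only in the first round of a block. For $j\ge1$, it follows that:

- no node holds a coordinate above $j$ before the broadcast of $s'$ in block $b_j$;
- at the end of that block, only workers can hold such a coordinate.

Therefore, for $b_{j+1}$ to occur, coordinate $j+1$ must travel from a worker to $s'$ along a time-respecting path of $\mathcal G_{j+1}$ that starts after block $b_j$. The same is true for $j=0$.

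Each $b_j$ is a stopping time, and later masks are independent of the past. Call $j$ *short* if $b_j<\infty$ and $b_{j+1}\le b_j+W$. By Lemma 4, each $j$ is short with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at most half of $j=0,\dots,K-2$ are short. Every increment is at least $1$, so on this event

$$b_{K-1}\ge-1+(K-1)+\frac{(K-1)W}{2}\ge\frac{(K-1)\psi n}{6}.$$

No node holds coordinate $K$ before round $b_{K-1}\Delta$. Together with (10), this proves (iii). ∎
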